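# Denoising Implies Shadowing: Horizon-Free Stability of Auto-Regressive Pre-Training on Mixtures of PDEs

Claude

*Autonomous unpublished manuscript*

## Abstract

Corrupting the input frames with Gaussian noise is a standard way to stabilize neural PDE solvers, and it is the core of the DPOT pre-training objective. Why it should help over long horizons is unclear: for a general PDE, an arbitrarily accurate copy of the solution operator can produce trajectories far from every solution. We prove that the optimal denoising predictor, given the full history, does not have this defect. Consider any mixture of PDEs with hidden parameters, whose frames are bounded and move by at most $\delta$ per step. Suppose a model is rolled out with a Gaussian dither and stays within $\varepsilon$ of the optimal predictor. Then a single true solution follows the entire rollout with mean-square error $\tilde O(\varepsilon^2+\sqrt\delta)$, uniformly in the horizon. We assume no hyperbolicity, mixing, uniqueness or closure, so the theorem covers truncated weak solutions of the 3D Navier–Stokes and Euler equations. When the dither equals the training noise, we also prove that the training loss controls the law of whole trajectories up to an explicit critical horizon, and that this horizon is sharp.

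## 1. Introduction

An auto-regressive PDE model is trained to predict one frame and is then applied thousands of times to its own outputs. DPOT (Hao et al., 2024) pre-trains such a model on many PDEs at once, without telling it which equation produced the data. Its objective is to predict the clean next frame from a noisy history. The authors report that the noise improves robustness on long trajectories, and they expect the model to infer the equation from the history. Their theoretical analysis concerns expressivity and leaves both effects unexplained.

For a chaotic equation, no model can follow a prescribed solution for long. The natural requirement is *shadowing*: the rollout should stay close to some true solution. For a mixture, this must be one solution of one equation, with the same coefficients from start to finish. Classical theory gives shadowing for uniformly hyperbolic systems (Anosov, 1967; Bowen, 1975). That theory does not reach PDE pre-training. Small errors accumulate along any conserved quantity, and a hidden PDE coefficient is itself a conserved quantity.

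Several methods use noise to stabilize rollouts (Sanchez-Gonzalez et al., 2020; Lippe et al., 2023; Pedersen et al., 2025; Liu et al., 2026). To our knowledge, none comes with a guarantee that an imperfect model stays near a true solution of a general equation, uniformly in the horizon.

**Our approach:** We study the function that denoising pre-training targets, which is the posterior mean of the next frame given the noisy history. We first show that its rollout can leave the set of solutions only if the posterior stays undecided. We then show that indecision is unstable: posterior variance makes the feedback loop expand volume, and bounded predictions leave little room for expansion. A dither prevents small model errors from holding the loop in this unstable state. Our contributions are:

- **Shadowing at every horizon** (Theorem 3.2). Approximate denoising predictors are shadowed in mean square by a true solution. The bound does not depend on the horizon, the Lyapunov exponents or the data distribution. For spatially smooth data it is also independent of the resolution.
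- **Correct statistics up to a sharp horizon** (Theorems 4.2 and 4.3). Least-squares training at one noise level, with one network call per frame, learns the law of entire trajectories. The estimation error is $\log|\mathcal G|/n$ for a model class $\mathcal G$ and $n$ trajectories. We determine the horizon at which the loss stops certifying the rollout.

## 2. Related Work

### 2.1 Noise in Auto-regressive Simulators

Input noise is classically understood as a regularizer (Bishop, 1995). It is widely used in learned simulators (Sanchez-Gonzalez et al., 2020; Stachenfeld et al., 2022), and the pushforward trick is an alternative (Brandstetter et al., 2022). Diffusion-based methods add denoising steps at inference (Lippe et al., 2023; Pedersen et al., 2025). Liu et al. (2026) describe the resulting trade-off between short-time accuracy and long-time consistency. Liao et al. (2026) relate noise injection to the local sensitivity of learned latent maps. In imitation learning, Block et al. (2023) prove guarantees by adding noise in both training and execution, assuming a stabilizing low-level controller. We make no stability assumption.

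### 2.2 Shadowing, Filtering and Sampling

For diffeomorphisms, Lipschitz shadowing is equivalent to structural stability (Pilyugin & Tikhomirov, 2010). Shadowing on average is due to Blank; see Blank (2022). These works perturb the one-step map, whereas we perturb a predictor with memory. Shadowing solutions can be statistically atypical (Chandramoorthy & Wang, 2021), which is why we also study the law of the rollout.

In continuous time, the innovations theorem represents noisy observations exactly through the posterior mean (Fujisaki et al., 1972). For a constant signal this is stochastic localization (Eldan, 2013). The closest work to Theorem 4.2 is Reeves & Pfister (2025), who analyze a constant signal in discrete time. We use their divergence identity and their application of the I-MMSE relation (Guo et al., 2005). The bound for moving signals and its sharpness are new. Horizon-free estimation bounds for the logarithmic loss appear in Foster et al. (2024).

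The proof of Theorem 3.2 borrows three ideas: exponential weights have nonnegative regret (Gofer & Mansour, 2016), bounded dynamics cannot expand volume on average (Ruelle, 1996), and conditional first moments control exponential moments (Khasminskii, 1959). We prove the versions we need.

## 3. Proposed Method

### 3.1 Overview

Consider a family of equations $\partial_t u=\mathcal F[u;\theta]$, where the hidden parameter $\theta$ specifies the equation, its coefficients and its forcing. A *frame* $X_t\in\mathbb R^d$ lists the coordinates of $u$ at time $t\Delta$ along $d$ fixed orthonormal functions. Frames $1-T,\dots,0$ form the *prompt*, where $T\ge1$. Frames $1,\dots,N$ are to be generated.

Let $\mathcal U$ be the set of frame sequences of the solutions in the family. Each element of $\mathcal U$ comes from one solution with one $\theta$. The data distribution $\mu$ is any probability measure on $\mathcal U$. Past frames need not determine future ones.

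**Assumption 3.1.** There are $B,\delta>0$ and $b_1,\dots,b_d\in[0,B]$ such that every $x\in\mathcal U$ satisfies, for all $t$ and $j$,
$$\|x_t\|\le B,\qquad \|x_{t+1}-x_t\|\le\delta,\qquad |x_{t,j}|\le b_j .$$

One may always take $b_j=B$. Smaller values serve only to remove the dependence on $d$.

### 3.2 The Denoising Predictor

Let $Y_t=X_t+\sigma\xi_t$, where $X\sim\mu$, $\sigma>0$, and the $\xi_t$ are standard Gaussian vectors, independent of each other and of $X$. A *model* is a sequence $G=(G_t)$ of measurable functions of the history $y_{<t}=(y_{1-T},\dots,y_{t-1})$. Its loss is
$$\mathcal L(G)=\frac1N\sum_{t=1}^N\mathbb E\|G_t(Y_{<t})-X_t\|^2. \tag{1}$$
This is the DPOT objective with a fixed noise level and the full history as context.

For every history $y$, define the posterior
$$\pi_t(dx)\;\propto\;\exp\Big(-\frac1{2\sigma^2}\sum_{s<t}\|x_s-y_s\|^2\Big)\mu(dx), \tag{2}$$
and its mean and variance at frame $t$,
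$$m_t=\int x_t\,d\pi_t,\qquad v_t=\int\|x_t-m_t\|^2\,d\pi_t .$$
The *denoising predictor* $m=(m_t)$ is the unique continuous minimizer of (1).

### 3.3 Dithered Rollout

Given a prompt $\hat Y_{\le0}$ and a dither level $\eta\ge 0$, we generate
$$\hat X_t=G_t(\hat Y_{<t}),\qquad \hat Y_t=\hat X_t+\eta\zeta_t, \tag{3}$$
with fresh standard Gaussian vectors $\zeta_t$. The output is $\hat X$. The dither is added only to the stored context. The usual rollout is the case $\eta=0$.

We define the *model error* $\varepsilon$ and the *shadowing error* $\operatorname{dist}^2$ by
$$\varepsilon^2=\frac1N\sum_{t=1}^N\mathbb E\|G_t(\hat Y_{<t})-m_t(\hat Y_{<t})\|^2,\qquad
\operatorname{dist}^2(\hat X,\mathcal U)=\inf_{x\in\mathcal U}\frac1N\sum_{t=1}^N\|\hat X_t-x_t\|^2 .$$
As for a classical pseudo-orbit, $\varepsilon$ is a one-step error measured along the rollout. It is at most the uniform distance between $G$ and $m$. The errors may be biased and may depend adversarially on the past.

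### 3.4 Analysis of the Rollout

**Connections with classical shadowing.** For a deterministic, fully observed equation, the solution operator and the denoising predictor describe the same trajectories. They respond differently to errors. The solution operator accepts each perturbed frame as a new initial condition. The denoising predictor keeps trying to explain the whole history by one solution.

**Theoretical Analysis.** The following is our main result. Its proof is in Appendix A.

**Theorem 3.2 (Denoising implies shadowing).** *Suppose Assumption 3.1 holds and $\sigma,\eta>0$. Let $K$ be an integer with $1\le K\le\sigma/(2\sqrt{B\delta})$, and put*
$$A=(\sigma^2+B^2)\Big(2+\sum_{j=1}^d\log\Big(1+\frac{Kb_j}{\eta}\Big)\Big),\qquad W=\sum_{j=1}^d\min\big(b_j,\sqrt{b_j\delta}\big).$$
*Then for every data distribution $\mu$, every model $G$, every prompt and every $N\ge\max(K,B/\delta)$,*
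$$\mathbb E\operatorname{dist}^2(\hat X,\mathcal U)\le\varepsilon^2+A\Big(\frac3K+\frac{\varepsilon^2}{\eta^2}\Big)+8\eta W. \tag{4}$$

To read the bound, fix $d,B,\sigma,\eta$ and let $\rho=\varepsilon^2+\sqrt\delta$ be small. Taking $b_j=B$ and $K=\lfloor\sigma/(2\rho\sqrt B)\rfloor$ gives
$$\mathbb E\operatorname{dist}^2(\hat X,\mathcal U)\le C\rho\log(1/\rho)\qquad\text{for all }N\ge B/\delta, \tag{5}$$
where $C=C(d,B,\sigma,\eta)$. We make three observations.

First, errors do not accumulate. The dependence on $\varepsilon$ in (5) is optimal up to the logarithm, because the left side equals $\varepsilon^2$ when $\mathcal U$ has one element. The one-step error $\varepsilon$ may even be much larger than the true one-step motion $\delta$.

Second, the dither need not match the training noise. It only has to dominate the model error. For $\varepsilon=0$, the cost of a small dither is logarithmic in $1/\eta$.

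Third, the prompt is arbitrary, so the theorem applies to every sufficiently long window of a rollout. It also applies when the context is cut back every $N$ frames. Each stretch between two cuts is then shadowed by its own solution.

## 4. Applications and Sharpness

We first apply Theorem 3.2 to fluid equations. We then ask how far the training loss alone controls a rollout, and finally remove the hypotheses of Theorem 3.2 one at a time.

### 4.1 Downstream PDEs

Here a frame is the $L^2$-orthogonal projection $\Pi u$ onto the Fourier modes $|k|\le\Lambda$ of a torus, with $\Lambda\ge1$.

**Corollary 4.1.** *Fix $\sigma,\eta,r>0$. In each setting below there are $\Delta_0,\varepsilon_0>0$ such that $\mathbb E\operatorname{dist}^2(\hat X,\mathcal U)\le r$ whenever $\Delta\le\Delta_0$, $\varepsilon\le\varepsilon_0$ and $N\Delta\ge B/V$.*

*(a) The data are any mixture of weak solutions of the incompressible Navier–Stokes or Euler equations on $\mathbb T^3$, with viscosities in $[0,1]$, forces $\|f(t)\|_{L^2}\le F$ and $\|u(t)\|_{L^2}\le B$. Here $V=C\Lambda^{5/2}B^2+\Lambda^2B+F$ for an absolute constant $C$.*

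*(b) The data are any mixture of solutions on $\mathbb T^p$ that are uniformly bounded in $H^s$ for some $s>p$, with $\|u\|_{L^2}\le B$ and $\|\partial_tu\|_{L^2}\le V$. Here $\Delta_0$ and $\varepsilon_0$ do not depend on the resolution $\Lambda$.*

*Proof.* (a) Each Fourier coefficient of $u\otimes u$ is $O(B^2)$, and $O(\Lambda^3)$ modes are kept. The weak formulation therefore gives $\|\partial_t\Pi u\|\le V$. Apply (5) with $\delta=V\Delta$.

(b) Take $\delta=V\Delta$ and $b_k=\min(B,C(1+|k|)^{-s})$, which is summable over $\mathbb Z^p$. Bound $A$ and $W$ by the sums over all modes. By dominated convergence, $A/K\to0$ as $K\to\infty$, and $W\to0$ as $\delta\to0$. Choose $K$ large, and then $\Delta_0$ and $\varepsilon_0$ small. ∎

Part (a) is uniform in the viscosity. The resolved modes obey no closed equation, yet the rollout is shadowed by the projection of a solution of the full PDE. Part (b) includes the global attractors of the 2D Navier–Stokes equations with smooth forcing (Temam, 1997).

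### 4.2 Scaling with Data, Noise and Frame Rate

We now set $\eta=\sigma$ and take the prompt from the noisy data. Let $P$ be the law of $Y$ and $Q_G$ the law of $\hat Y$. Define the normalized excess loss
$$\mathcal E(G)=\frac{N}{2\sigma^2}\big(\mathcal L(G)-\mathcal L(m)\big).$$

In this subsection, time regularity replaces Assumption 3.1. Let $J=[(1-T)\Delta,N\Delta]$. Suppose $X_t=u(t\Delta)$ for a square-integrable random element $u$ of $H^\alpha(J;\mathbb R^d)$ with
$$\mathbb E[u]_{\alpha,J}^2\le V^2|J|, \tag{6}$$
where $[\,\cdot\,]_{\alpha,J}$ is the Sobolev seminorm (Appendix B.1). Define the *memory* and the *critical horizon*
$$M_*=\Big(\frac{d\sigma^2}{V^2\Delta^{2\alpha}}\Big)^{1/(2\alpha+1)},\qquad N_c=\frac{M_*^2}{d}.$$

**Theorem 4.2 (The loss controls the law of trajectories).** *Let $\alpha>1/2$, assume (6), and suppose $M_*\ge\lceil\alpha\rceil$ and $2\lceil M_*\rceil\le T\le N$.*

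*(a) We have $\mathcal L(m)\le C_\alpha d\sigma^2/M_*$, and every model of finite loss satisfies*
$$\mathrm{KL}(P\|Q_G)=\mathcal E(G)+\Gamma,\qquad \Gamma:=\mathrm{KL}(P\|Q_m)\le C_\alpha N/N_c .$$

*(b) Let $\mathcal G$ be a finite class of models of finite loss. Let $\hat G\in\mathcal G$ minimize the empirical version of (1) on $n$ independent trajectories, with any fixed number of noise draws per trajectory. Then*
$$\mathbb E\,\mathrm{TV}^2(P,Q_{\hat G})\le20\min_{G\in\mathcal G}\mathcal E(G)+165\,\frac{\log|\mathcal G|}{n}+81\,\Gamma .$$

The proof is in Appendix B. To interpret the result, couple $Y$ and $\hat Y$ so that they share the prompt and agree with probability $1-\mathrm{TV}(P,Q_G)$. On that event $\hat X_t=G_t(Y_{<t})$, so
$$\mathbb E\Big[\mathbf 1_{\{\hat Y=Y\}}\,\frac1N\sum_{t=1}^N\|\hat X_t-X_t\|^2\Big]\le\mathcal L(G).$$
Thus the shadowing solution now has exactly the data distribution, and the shadowing error is at most the one-step loss.

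**Theorem 4.3 (The critical horizon is sharp).** *Let $\alpha>0$, $M=\max(2,\lceil M_*\rceil)$ and $N\ge3M$. There are $c_\alpha>0$, depending only on $\alpha$, and a data distribution satisfying (6) with $\Gamma\ge c_\alpha Nd/M^2$. Put $\gamma=4\exp(-c_\alpha Nd/M^2)$. For this distribution and every $R>0$, there is a model $G$ such that:*

1. *$G$ agrees with $m$ on an entire noisy training trajectory with probability at least $1-\gamma$, and $\mathcal L(G)-\mathcal L(m)\le\gamma R^2$.*
2. *For every $\eta\ge0$, its rollout has $\operatorname{dist}^2(\hat X,\mathcal U)\ge R^2/3$ with probability at least $1-\gamma$.*

The proof is in Appendix C. For $N\ll N_c$, a small excess loss $\mathcal E(G)$ certifies the rollout. For $N\gg N_c$, even an excess loss exponentially small in $N/N_c$ does not.

In physical time, the critical horizon scales as
$$N_c\Delta\propto\sigma^{4/(2\alpha+1)}\,\Delta^{-(2\alpha-1)/(2\alpha+1)}.$$
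At fixed noise, it diverges with the frame rate exactly when $\alpha>1/2$. More noise lengthens the horizon but raises the bound on $\mathcal L(m)$. This agrees qualitatively with the intermediate optimal noise level reported for DPOT.

### 4.3 Ablations

Four scalar examples show what fails when an ingredient of Theorem 3.2 is removed.

**Without training noise.** Let $\mathcal U$ consist of the constant sequences in $[-1,1]$, as for the conserved mean of the heat equation. The exact solution operator copies the last frame and has zero clean loss. For $\eta>0$ its rollout is a random walk. For $\eta=0$, a bias $\varepsilon$ produces linear drift. In both cases $\mathbb E\operatorname{dist}^2\to\infty$.

**Without the full history.** Let $X\equiv\pm1$ with equal probability. The optimal predictor with a sliding window of $T$ frames is $\tanh(\sigma^{-2}\sum_{s=t-T}^{t-1}y_s)$. For $\eta>0$, the windows form a Markov chain that satisfies Doeblin's condition and is symmetric under a change of sign. The time average of $\hat X_t$ therefore tends to $0$ almost surely, and $\liminf_N\operatorname{dist}^2\ge1$.

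**Without the dither.** Let $X=\pm\phi$ with equal probability, where $\phi$ vanishes on the prompt, rises slowly to $1$ and stays there. Then $m_t=\phi_t\tanh(\sigma^{-2}\sum_{s<t}\phi_sy_s)$. For $\eta=0$ the rollout of $m$ is identically zero, and $\operatorname{dist}^2\to1$.

**Without control of the error along the rollout.** Let $X\equiv0$ and $G_t=3R\cdot\mathbf 1\{|y_{t-1}|>R\}$. The loss $9R^2\,\mathbb P(\sigma|\xi_1|>R)$ tends to $0$ as $R\to\infty$. For $\eta>0$, the output is a two-state Markov chain that enters $3R$ more easily than it leaves. Hence $\liminf_N\operatorname{dist}^2\ge9R^2/2$ almost surely.

## 5. Conclusion

Auto-regressive denoising replaces the solution operator by a learning target whose dithered rollouts tolerate small errors over arbitrarily long horizons. This holds for every bounded, densely sampled mixture of PDEs. With matched noise, the same objective also learns the law of trajectories, up to a sharp critical horizon. The analysis suggests two changes to current practice: retain a long context, and keep some noise in that context at inference.

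## Broader Impact

This work is theoretical. It identifies conditions under which a learned simulator remains physically consistent. It also shows that a small validation loss can conceal the failure of long rollouts, which matters in safety-critical uses.

## References

Anosov, D. V. Geodesic flows on closed Riemannian manifolds of negative curvature. *Proc. Steklov Inst. Math.*, 90, 1967.

Bishop, C. M. Training with noise is equivalent to Tikhonov regularization. *Neural Computation*, 7, 1995.

Blank, M. Average shadowing revisited. arXiv:2205.10769, 2022.

Block, A., Jadbabaie, A., Pfrommer, D., Simchowitz, M., and Tedrake, R. Provable guarantees for generative behavior cloning: Bridging low-level stability and high-level behavior. *NeurIPS*, 2023.

Bowen, R. ω-limit sets for Axiom A diffeomorphisms. *J. Differential Equations*, 18, 1975.

Brandstetter, J., Worrall, D., and Welling, M. Message passing neural PDE solvers. *ICLR*, 2022.

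Chandramoorthy, N. and Wang, Q. On the probability of finding nonphysical solutions through shadowing. *J. Comput. Phys.*, 440, 2021.

Dupont, T. and Scott, R. Polynomial approximation of functions in Sobolev spaces. *Math. Comp.*, 34, 1980.

Eldan, R. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.*, 23, 2013.

Foster, D. J., Block, A., and Misra, D. Is behavior cloning all you need? Understanding horizon in imitation learning. *NeurIPS*, 2024.

Fujisaki, M., Kallianpur, G., and Kunita, H. Stochastic differential equations for the non linear filtering problem. *Osaka J. Math.*, 9, 1972.

Gofer, E. and Mansour, Y. Lower bounds on individual sequence regret. *Machine Learning*, 103, 2016.

Guo, D., Shamai, S., and Verdú, S. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*, 51, 2005.

Hao, Z., Su, C., Liu, S., Berner, J., Ying, C., Su, H., Anandkumar, A., Song, J., and Zhu, J. DPOT: Auto-regressive denoising operator transformer for large-scale PDE pre-training. *ICML*, 2024. arXiv:2403.03542.

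Khasminskii, R. Z. On positive solutions of the equation $\mathfrak Au+Vu=0$. *Theory Probab. Appl.*, 4, 1959.

Liao, J., Guilleminot, J., and Tarokh, V. Stable by construction: Variational latent Markov operators for long-horizon PDE prediction. arXiv:2609.16621, 2026.

Lippe, P., Veeling, B., Perdikaris, P., Turner, R., and Brandstetter, J. PDE-Refiner: Achieving accurate long rollouts with neural PDE solvers. *NeurIPS*, 2023.

Liu, Q., Zanna, L., and Bruna, J. Towards infinitely long neural simulations: Self-refining neural surrogate models for dynamical systems. arXiv:2603.17750, 2026.

Pedersen, C., Zanna, L., and Bruna, J. Thermalizer: Stable autoregressive neural emulation of spatiotemporal chaos. *ICML*, 2025.

Pilyugin, S. Yu. and Tikhomirov, S. Lipschitz shadowing implies structural stability. *Nonlinearity*, 23, 2010.

Reeves, G. and Pfister, H. D. Information-theoretic proofs for diffusion sampling. arXiv:2502.02305, 2025.

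Ruelle, D. Positivity of entropy production in nonequilibrium statistical mechanics. *J. Stat. Phys.*, 85, 1996.

Sanchez-Gonzalez, A., Godwin, J., Pfaff, T., Ying, R., Leskovec, J., and Battaglia, P. Learning to simulate complex physics with graph networks. *ICML*, 2020.

Stachenfeld, K., et al. Learned coarse models for efficient turbulence simulation. *ICLR*, 2022.

Temam, R. *Infinite-Dimensional Dynamical Systems in Mechanics and Physics*. Springer, 2nd edition, 1997.

## A. Proof of the Shadowing Theorem

### A.1 Preliminaries

We write $\|\cdot\|_*$ for the nuclear norm and $h$ for differential entropy. We use three standard facts.

- **(F1)** If $\|F\|_*\le1/2$, then $\log|\det(I+F)|\ge-2\|F\|_*$. Indeed, the eigenvalues satisfy $\sum_i|\lambda_i|\le\|F\|_*$, and $1-x\ge e^{-2x}$ on $[0,1/2]$.
- **(F2)** A random vector $Z$ with a density satisfies $h(Z)\le\frac12\sum_j\log(2\pi e\,\mathbb EZ_j^2)$.
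- **(F3)** For bounded $f$ and probability measures $Q,Q'$, we have $\mathbb E_{Q'}f\le\mathrm{KL}(Q'\|Q)+\log\mathbb E_Qe^f$.

Put $\beta=B\delta/\sigma^2$. The hypothesis on $K$ says that $\beta K^2\le1/4$.

**Lemma A.1.** *Suppose $w_1,\dots,w_K\in\mathbb R^d$ satisfy*
$$w_k=(I+C_k)w_{k-1}-\sum_{s=1}^{k-1}E_{ks}w_s\qquad(2\le k\le K), \tag{7}$$
*where each $C_k$ is symmetric positive semidefinite and $\|E_{ks}\|_*\le\beta$. Then $\|w_s\|\le2\|w_k\|$ whenever $s\le k$.*

*Proof.* Since $(1-2\beta K)^K\ge1-2\beta K^2\ge1/2$, it suffices to show $\|w_k\|\ge(1-2\beta K)\|w_{k-1}\|$ for every $k$. Suppose this holds for all smaller indices. Then $\|w_s\|\le2\|w_{k-1}\|$ for $s<k$. As $\|(I+C_k)w\|\ge\|w\|$ for all $w$, equation (7) gives $\|w_k\|\ge\|w_{k-1}\|-2\beta K\|w_{k-1}\|$. ∎

### A.2 Proof of Theorem 3.2

We may assume $\varepsilon<\infty$. Step 1 reduces shadowing to the posterior variance. Step 2 bounds this variance for the exact predictor, and Step 3 extends the bound to any model. Step 4 controls the effect of the dither.

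**Step 1.** Reduction to the posterior variance.

Fix any sequence $y$ and put $\ell_t(x)=\|x_t-y_t\|^2/(2\sigma^2)$. By (2) and Jensen's inequality,
$$\exp\Big(-\inf_{x\in\mathcal U}\sum_{t=1}^N\ell_t(x)\Big)\ge\int e^{-\sum_{t=1}^N\ell_t}\,d\pi_1=\prod_{t=1}^N\int e^{-\ell_t}\,d\pi_t\ge\exp\Big(-\sum_{t=1}^N\int\ell_t\,d\pi_t\Big).$$
Therefore
$$\inf_{x\in\mathcal U}\sum_{t=1}^N\|x_t-y_t\|^2\le\sum_{t=1}^N\big(v_t+\|m_t-y_t\|^2\big).$$

Substitute $y_t=\hat X_t+\eta\zeta_t$ and expand the squares. The terms $\eta^2\|\zeta_t\|^2$ and $2\eta\langle\hat X_t,\zeta_t\rangle$ cancel, leaving
$$N\operatorname{dist}^2(\hat X,\mathcal U)\le\sum_t\big(v_t+\|m_t-\hat X_t\|^2\big)+2\eta\sup_{x\in\mathcal U}\sum_t\langle x_t,\zeta_t\rangle-2\eta\sum_t\langle m_t,\zeta_t\rangle .$$
The last sum has mean zero, since $m_t$ is bounded and independent of $\zeta_t$. Hence
$$\mathbb E\operatorname{dist}^2(\hat X,\mathcal U)\le\varepsilon^2+\frac1N\,\mathbb E\sum_{t=1}^Nv_t+\frac{2\eta}N\,\mathbb E\sup_{x\in\mathcal U}\sum_{t=1}^N\langle x_t,\zeta_t\rangle. \tag{8}$$

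**Step 2.** Posterior variance expands volume.

**Lemma A.2.** *Start from any history and roll out the exact predictor $m$ with dither $\eta$ for at most $K$ frames. The expected sum of $v_t$ over these frames is at most $A$.*

*Proof.* We treat $K$ frames; a shorter block only decreases the bound. Number the frames $1,\dots,K$, and let $\pi$ be the posterior given the initial history. We use only that $\pi$ is a probability measure on $\mathcal U$.

*The linearized dynamics.* Use the partial sums $z_k=y_1+\dots+y_k$ as coordinates, with $z_0=0$. Summation by parts gives
$$\sum_{s=1}^{k-1}\langle x_s,y_s\rangle=\langle x_k,z_{k-1}\rangle-\sum_{s=1}^{k-1}\langle x_{s+1}-x_s,z_s\rangle .$$
So $\pi_k$ is an exponential family in $(z_1,\dots,z_{k-1})$ with bounded sufficient statistics. Its mean $m_k$ is smooth, with differential
$$dm_k=C_k\,dz_{k-1}-\sum_{s=1}^{k-1}E_{ks}\,dz_s, \tag{9}$$
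where
$$C_k=\sigma^{-2}\operatorname{Cov}_{\pi_k}(x_k),\qquad E_{ks}=\sigma^{-2}\int(x_k-m_k)(x_{s+1}-x_s)^\top d\pi_k .$$
At every point, $C_k$ is positive semidefinite with trace $v_k/\sigma^2$. Since $v_k\le B^2$, we also have $\|E_{ks}\|_*\le\sigma^{-2}\sqrt{v_k}\,\delta\le\beta$.

The rollout is $z_k=z_{k-1}+m_k+\eta\zeta_k$. Freeze $\zeta_2,\dots,\zeta_K$. Each $z_k$ is then a smooth function of $z_1$, and $z_1\sim\mathcal N(m_1,\eta^2I)$ with $m_1$ deterministic. Write $J_k=\partial z_k/\partial z_1$, so that $J_1=I$.

*Injectivity.* Take two initial values $z_1,z_1'$. Integrate (9) along the straight segment between the two resulting sequences. The differences $w_k=z_k-z_k'$ satisfy (7) with averaged matrices, which obey the same conditions. Lemma A.1 gives $\|z_K-z_K'\|\ge\|z_1-z_1'\|/2$. Thus $z_1\mapsto z_K$ is injective.

*Lower bound on the Jacobian.* For each vector $w$, the sequence $J_kw$ satisfies (7). By Lemma A.1, every $J_k$ is invertible and $\|J_sJ_{k-1}^{-1}\|_{\rm op}\le2$ for $s<k$. Hence
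$$J_k=(I+C_k+F_k)J_{k-1},\qquad F_k=-\sum_{s<k}E_{ks}J_sJ_{k-1}^{-1},\qquad\|F_k\|_*\le2\beta K\le\tfrac12 .$$
Apply (F1) to $(I+C_k)^{-1}F_k$, whose nuclear norm is at most $\|F_k\|_*$. Also,
$$\log\det(I+C_k)\ge\log(1+v_k/\sigma^2)\ge\frac{v_k}{\sigma^2+B^2}.$$
Summing over $k$ and using $4\beta K^2\le1$, we get
$$\log|\det J_K|\ge\frac1{\sigma^2+B^2}\sum_{k=2}^Kv_k-1. \tag{10}$$

*Upper bound on the Jacobian.* With the later dithers still frozen, $z_K$ is a fixed translate of $Z=\eta\zeta_1+\sum_{k\le K}m_k$. Since $|m_{k,j}|\le b_j$, we have $(\mathbb EZ_j^2)^{1/2}\le\eta+Kb_j$. The map $z_1\mapsto z_K$ is smooth and injective, and both $J_K$ and $J_K^{-1}$ are bounded. The change-of-variables formula and (F2) give
$$\mathbb E\log|\det J_K|=h(Z)-h(z_1)\le\sum_{j=1}^d\log\Big(1+\frac{Kb_j}\eta\Big). \tag{11}$$
Combine (10) and (11), add $v_1\le\sigma^2+B^2$, and average over $\zeta_2,\dots,\zeta_K$. ∎

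**Step 3.** Robustness to model error.

Fix a block $\mathcal I$ of at most $K$ consecutive frames and the history before it. Let $Q$ and $Q'$ be the conditional laws of $(\hat Y_t)_{t\in\mathcal I}$ when $m$ and $G$, respectively, are rolled out on the block. Put $S=\sum_{t\in\mathcal I}v_t$.

Each $v_t$ is a function of $\hat Y_{<t}$. Lemma A.2 holds for every history, so for each $t\in\mathcal I$,
$$\mathbb E_Q\Big[\sum_{s\in\mathcal I,\ s\ge t}v_s\ \Big|\ \hat Y_{<t}\Big]\le A .$$
For an integer $p\ge1$, we have $S^p\le p!\sum_{t_1\le\dots\le t_p}v_{t_1}\cdots v_{t_p}$. Condition on $\hat Y_{<t_{p-1}}$, sum over $t_p$, and repeat. This gives $\mathbb E_QS^p\le p!\,A^p$, and hence $\mathbb E_Qe^{S/(2A)}\le2$.

Both laws have Gaussian transitions with covariance $\eta^2I$. The chain rule gives
$$\mathrm{KL}(Q'\|Q)=\frac1{2\eta^2}\sum_{t\in\mathcal I}\mathbb E_{Q'}\|G_t-m_t\|^2 .$$
Applying (F3) to $S/(2A)$,
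$$\mathbb E_{Q'}S\le2A\log2+\frac A{\eta^2}\sum_{t\in\mathcal I}\mathbb E_{Q'}\|G_t-m_t\|^2 .$$
Split $\{1,\dots,N\}$ into $\lceil N/K\rceil\le2N/K$ blocks. Average over the histories generated by $G$ and sum over the blocks. Since $4\log2<3$,
$$\frac1N\,\mathbb E\sum_{t=1}^Nv_t\le A\Big(\frac3K+\frac{\varepsilon^2}{\eta^2}\Big). \tag{12}$$

**Step 4.** Slow trajectories cannot fit the dither.

We bound the supremum in (8) one coordinate at a time. Let $g_t$ be independent standard Gaussians. Consider scalar sequences with $|x_t|\le b\le B$ and increments at most $\delta$. If $b\le\delta$, we use $\mathbb E\sup_x\sum_tx_tg_t\le Nb$.

If $b>\delta$, let $L=\lceil b/\delta\rceil$, so that $L\le\min(N,2b/\delta)$. Split the frames into at most $2N/L$ blocks of length at most $L$. On a block $\mathcal I$ with first index $i$,
$$\sum_{t\in\mathcal I}x_tg_t=x_i\sum_{s\in\mathcal I}g_s+\sum_{t\in\mathcal I,\ t>i}(x_t-x_{t-1})\sum_{s\in\mathcal I,\ s\ge t}g_s .$$
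The expected supremum on this block is at most $(b+|\mathcal I|\delta)\sqrt L$. The total over the blocks is at most $2Nb/\sqrt L+N\delta\sqrt L\le4N\sqrt{b\delta}$.

Summing over the coordinates gives
$$\mathbb E\sup_{x\in\mathcal U}\sum_{t=1}^N\langle x_t,\zeta_t\rangle\le4NW. \tag{13}$$
Substituting (12) and (13) into (8) proves (4). ∎

## B. Proof of the Guarantee for the Law of Trajectories

### B.1 Preliminaries

For an integer $\alpha$, let $[a]_{\alpha,I}^2=\int_I\|a^{(\alpha)}\|^2$. Otherwise, with $k=\lfloor\alpha\rfloor$, let
$$[a]_{\alpha,I}^2=\iint_{I\times I}\frac{\|a^{(k)}(s)-a^{(k)}(s')\|^2}{|s-s'|^{1+2(\alpha-k)}}\,ds\,ds'.$$
In this appendix, $C$ denotes constants depending only on $\alpha$.

**Lemma B.1 (Extrapolation).** *Let $\alpha>1/2$ and let $M\ge\lceil\alpha\rceil$ be an integer. There are weights $w_1,\dots,w_M$ with $\sum_jw_j^2\le C/M$ and the following property. For $I_t=[(t-M)\Delta,t\Delta]$ and every $a\in H^\alpha(I_t;\mathbb R^d)$,*
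$$\Big\|a(t\Delta)-\sum_{j=1}^Mw_j\,a((t-j)\Delta)\Big\|^2\le C(M\Delta)^{2\alpha-1}[a]_{\alpha,I_t}^2 .$$

*Proof.* Consider polynomials $q$ of degree less than $\lceil\alpha\rceil$. The quadratic forms $M^{-1}\sum_{j=1}^Mq(j/M)^2$ are positive definite and converge to $\int_0^1q^2$ as $M\to\infty$. Hence $q(0)^2\le CM^{-1}\sum_jq(j/M)^2$, uniformly in $M$. By duality, there are weights with $q(0)=\sum_jw_jq(j/M)$ for all such $q$ and $\sum_jw_j^2\le C/M$. In particular, $\sum_j|w_j|\le C$.

The Bramble–Hilbert lemma (Dupont & Scott, 1980) and the Sobolev embedding give $\inf_q\sup_{[0,1]}|a-q|\le C[a]_{\alpha,[0,1]}$ for scalar $a$. The extrapolation error vanishes on the polynomials $q$, so it is at most $C[a]_{\alpha,[0,1]}$. Reflect and rescale the interval, and sum the squares over the coordinates. ∎

### B.2 Proof of Theorem 4.2

Let $M=\lceil M_*\rceil$. Write $\mathbb E_t$ for conditional expectation given $Y_{\le t}$, and $D_t=\mathbb E_t-\mathbb E_{t-1}$. Define the prediction and filtering errors
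$$p_t=\mathbb E\|X_t-\mathbb E_{t-1}X_t\|^2,\qquad f_t=\mathbb E\|X_t-\mathbb E_tX_t\|^2 .$$
By orthogonality, $p_t-f_t=\mathbb E\|D_tX_t\|^2$.

**Step 1.** The divergence identity.

This step follows Reeves & Pfister (2025). We have
$$\mathbb E\|Y_t-G_t\|^2=\mathbb E\|X_t-G_t\|^2+d\sigma^2,\qquad h(Y_t\mid Y_{<t})=\tfrac d2\log(2\pi e\sigma^2)+I(X_t;Y_t\mid Y_{<t}).$$
The chain rule therefore gives
$$\mathrm{KL}(P\|Q_G)=\sum_{t=1}^N\Big(\frac{\mathbb E\|X_t-G_t\|^2}{2\sigma^2}-I(X_t;Y_t\mid Y_{<t})\Big)=\mathcal E(G)+\Gamma .$$

The I-MMSE relation (Guo et al., 2005) states that $I(Z;Z+\sigma\xi)=\frac12\int_0^{1/\sigma^2}\mathrm{mmse}(r)\,dr$ for square-integrable $Z$. Here $\mathrm{mmse}(r)$ is the least mean-square error in estimating $Z$ from $\sqrt rZ+\xi$, and it is nonincreasing in $r$. Applied conditionally on $Y_{<t}$, this yields $I(X_t;Y_t\mid Y_{<t})\ge f_t/(2\sigma^2)$. Thus
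$$2\sigma^2\Gamma\le\sum_{t=1}^N\mathbb E\|D_tX_t\|^2. \tag{14}$$

**Step 2.** The optimal loss.

Put $\Theta=(M\Delta)^{2\alpha-1}\mathbb E[u]_{\alpha,J}^2$. Since $|J|\le2N\Delta$ and $M\le2M_*$, assumption (6) gives $\Theta\le CNd\sigma^2/M^2$.

For $1-M\le t\le N$, the linear predictor $\sum_jw_jY_{t-j}$ is available, because $T\ge2M$. By Lemma B.1,
$$p_t\le C(M\Delta)^{2\alpha-1}\mathbb E[u]_{\alpha,I_t}^2+Cd\sigma^2/M .$$
Each point of $J$ lies in at most $M+1$ of the intervals $I_t$. Hence
$$\sum_{t=1-M}^Np_t\le CM\Theta+\frac{CNd\sigma^2}M\le\frac{CNd\sigma^2}M. \tag{15}$$
This proves the bound on $\mathcal L(m)$.

**Step 3.** The bound on $\Gamma$.

Apply Lemma B.1 to the random function $D_tu$, whose value at time $s\Delta$ is $D_tX_s$. With the Cauchy–Schwarz inequality, this gives
$$\|D_tX_t\|^2\le\frac CM\sum_{s=t-M}^{t-1}\|D_tX_s\|^2+C(M\Delta)^{2\alpha-1}[D_tu]_{\alpha,J}^2 .$$
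The operators $D_t$ are mutually orthogonal projections, and the seminorm comes from a semi-inner product. Therefore
$$\sum_{t>s}\mathbb E\|D_tX_s\|^2\le f_s\le p_s,\qquad\sum_t\mathbb E[D_tu]_{\alpha,J}^2\le\mathbb E[u]_{\alpha,J}^2 .$$
Summing over $t$ and using (15),
$$\sum_{t=1}^N\mathbb E\|D_tX_t\|^2\le\frac CM\sum_{s=1-M}^Np_s+C\Theta\le\frac{CNd\sigma^2}{M^2}.$$
Together with (14), this proves part (a).

**Step 4.** From a truncated error to total variation.

Rescale so that $\sigma=1$. For a model $G$, put
$$a_t=G_t(Y_{<t})-m_t(Y_{<t}),\qquad S_G=\sum_{t=1}^N\|a_t\|^2,\qquad s(G)=\mathbb E\min(S_G,1).$$
Then $\mathbb ES_G=2\mathcal E(G)$. Let $p$ and $q_G$ be the densities of $P$ and $Q_G$.

Define a model $G'$ by $G'_t=m_t+a_t\mathbf 1\{\sum_{i\le t}\|a_i\|^2\le1\}$. It satisfies $\mathcal E(G')\le s(G)/2$, and $q_{G'}=q_G$ on the set $\{S_G\le1\}$. By Step 1 and Pinsker's inequality,
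$$\mathrm{TV}(P,Q_G)=\int(p-q_G)_+\le P(S_G>1)+\mathrm{TV}(P,Q_{G'})\le s(G)+\sqrt{\Gamma/2+s(G)/4}.$$
Since $s(G)\le1$, it follows that
$$\mathrm{TV}^2(P,Q_G)\le\Gamma+\tfrac52s(G). \tag{16}$$

**Step 5.** Empirical risk minimization.

Write $\hat{\mathbb E}$ for the average over the training trajectories and their noise draws, and put $\lambda=\log|\mathcal G|/n$. Suppose that variables $Z_G$ satisfy $\mathbb Ee^{Z_G}\le1$ for every $G\in\mathcal G$. Jensen's inequality over the noise draws and independence of the trajectories give $\mathbb E\exp(n\hat{\mathbb E}Z_G)\le1$. Consequently,
$$\mathbb E\max_{G\in\mathcal G}\hat{\mathbb E}Z_G\le\lambda. \tag{17}$$

Let $\Xi=\log(p/q_m)(Y)$, which has mean $\Gamma$ and does not depend on $G$. We apply (17) to
$$Z^1_G=\tfrac14\sum_t\langle a_t,Y_t-m_t\rangle-\tfrac1{32}S_G-\Xi,$$
$$Z^2_G=-\tfrac14\sum_t\langle a_t,\xi_t\rangle-\tfrac1{32}S_G,\qquad Z^3_G=\tfrac12s(G)-\min(S_G,1).$$
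Each has exponential moment at most $1$. Indeed, $e^{Z^1_G}=q_{m+a/4}/p$ is a likelihood ratio, and $e^{Z^2_G}$ is a Gaussian exponential martingale. For $Z^3_G$, use $e^{-x}\le1-x/2$ on $[0,1]$.

Let $R_G=\sum_t(\|G_t-X_t\|^2-\|m_t-X_t\|^2)$. Substituting $X_t=Y_t-\xi_t$ gives the identity
$$\tfrac12S_G=R_G+8\,(Z^1_G+Z^2_G+\Xi).$$
The model $\hat G$ minimizes $\hat{\mathbb E}R_G$, so $\mathbb E\hat{\mathbb E}R_{\hat G}\le2\min_G\mathcal E(G)$. Hence
$$\mathbb E\hat{\mathbb E}S_{\hat G}\le4\min_G\mathcal E(G)+32\lambda+16\Gamma .$$
Using $Z^3$, we obtain $\mathbb Es(\hat G)\le8\min_G\mathcal E(G)+66\lambda+32\Gamma$. Now (16) proves part (b). ∎

## C. Proof of the Lower Bound

We prove Theorem 4.3 by constructing a test that distinguishes training inputs from rollouts. The model $G$ behaves optimally unless the test detects a rollout.

**Step 1.** The data distribution.

Fix a smooth function $\psi:\mathbb R\to[0,1]$, supported in $(0,1)$ and equal to $1$ on $[1/4,3/4]$. Let $c_0=\min(1,[\psi]_{\alpha,\mathbb R}^{-2})$ and $q=\lfloor N/(3M)\rfloor\ge N/(6M)$. With independent $g_i\sim\mathcal N(0,I_d)$, set
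$$u(s)=\sigma\sqrt{\frac{c_0}M}\;\sum_{i=0}^{q-1}g_i\,\psi\Big(\frac s{M\Delta}-i\Big).$$
Let $\mathcal U$ be the set of frame sequences of this form. By independence, scaling and $M\ge M_*$,
$$\mathbb E[u]_{\alpha,J}^2\le\frac{\sigma^2dq}M(M\Delta)^{1-2\alpha}\le V^2N\Delta\le V^2|J| .$$
So (6) holds. All frames after $qM$ vanish.

Under $P$, the innovations $e_t=(Y_t-m_t)/\sigma$ are independent with laws $\mathcal N(0,(1+\kappa_t)I)$. We have $\kappa_t=0$ for $t>qM$. At position $j$ of one of the first $q$ blocks, Gaussian regression gives
$$\kappa_t=\frac{(c_0/M)\,\psi(j/M)^2}{1+(c_0/M)\sum_{1\le i<j}\psi(i/M)^2}.$$
Thus $\kappa_t\ge\kappa:=c_0/(2M)$ on a set $\mathcal I_1$ of $n_0=q\lfloor M/2\rfloor\ge N/18$ frames. Since $x-\log(1+x)\ge x^2/4$ on $[0,1]$,
$$\Gamma=\frac d2\sum_t\big(\kappa_t-\log(1+\kappa_t)\big)\ge\frac{dn_0\kappa^2}8\ge\frac{c_\alpha Nd}{M^2}.$$

**Step 2.** The test.

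Choose a set $\mathcal I_0$ of $n_0$ frames in $(qM,2qM]$. For $i=0,1$, put $U_i=(n_0d)^{-1}\sum_{t\in\mathcal I_i}\|e_t\|^2$. These are functions of the history up to frame $2qM$. Say that a history *passes* if
$$U_1\ge1+2\kappa/3\qquad\text{and}\qquad U_0\le1+\kappa/3 .$$
We use the standard bound $\mathbb P(|\chi_k^2/k-1|\ge x)\le2e^{-kx^2/8}$ for $0<x<1$, with $k=n_0d$ and $x=\kappa/8$. Note that $\kappa\le1/2$.

Under $P$, the variable $U_0$ has the law of $\chi_k^2/k$, and $U_1$ stochastically dominates $(1+\kappa)\chi_k^2/k$. Failing either condition requires a relative deviation of at least $\kappa/8$.

In a rollout of $m$, we have $e_t=(\eta/\sigma)\zeta_t$. If $\eta^2/\sigma^2\le1+\kappa/2$, the first condition requires a relative deviation of at least $\kappa/8$. Otherwise the second condition does.

So a training history fails, and a rollout passes, each with probability at most $4\exp(-n_0d\kappa^2/512)$. This is at most $\gamma$ for a suitable $c_\alpha>0$.

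**Step 3.** The model.

Let $G_t=m_t$ for $t\le2qM$. For later $t$, let $G_t=m_t=0$ if the history passes, and let $G_t$ be a fixed vector of norm $R$ otherwise. The first claim follows from the bound under $P$.

Up to frame $2qM$, the rollout of $G$ is a rollout of $m$, so it fails the test with probability at least $1-\gamma$. It then has norm $R$ on at least $N/3$ frames where every element of $\mathcal U$ vanishes. This proves the second claim. ∎

## D. Limitations of the Work

Theorem 3.2 assumes a small model error along the rollout and compares the model with a predictor that sees the full history. Section 4.3 shows that neither condition can simply be dropped. The shadowing is in mean square. The shadowing solution may depend on $N$, and it need not be typical or continue the solution behind the prompt. Correct statistics are proved only below the critical horizon.

We do not bound the size of a network that approximates the denoising predictor, and we do not analyze its optimization. We do not know whether the term $\sqrt\delta$ in (5) is optimal. Finally, the bounds require densely sampled frames and are not numerically informative at the frame rates and context lengths of the DPOT experiments.
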